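# Detection of Dense Interference in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for detecting interference neighbors from repeated experiments rely on sparsity. When a spillover is shared among $s$ neighbors, a single edge becomes visible only after order $s^2$ rounds. We show that feeding outcomes back into the treatments removes this cost when neighbors share neighbors. Among $N$ units, unknown interference groups are recovered exactly in $O(\log N)$ rounds, however large they are. The responses may be nonlinear, heterogeneous and asymmetric, and weak diffuse or one-way spillovers between groups are allowed. This order is optimal, whereas every design fixed in advance needs order $s\log N$ rounds. For overlapping neighborhoods in an unknown geometry and monotone responses, polylogarithmically many rounds produce neighbor sets that contain the true ones and have logarithmic radius.

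**Keywords:** adaptive experiment, dense network, interference detection, minimax optimality.

## 1 Introduction

Causal inference under interference usually starts from a known structure. It may be a partition into groups (Sobel 2006, Hudgens & Halloran 2008), a network (Aronow & Samii 2017), or a distance along which effects decay (Leung 2022). Zhang et al. (2024) proposed to detect the structure from repeated observations instead. Their sparse linear model lets a unit have a few neighbors anywhere. As they note, a decay assumption has the complementary advantage of allowing many neighbors. Neither approach covers many neighbors in unknown places.

The difficulty is that each of many neighbors has a small effect. If a spillover $\tau$ is shared among $s$ neighbors and the noise level is $\sigma$, a condition that makes the individual coefficients visible requires order $s^2(\sigma/\tau)^2\log N$ rounds. Recent adaptive procedures for unknown networks (Agarwal et al. 2024, Gleich et al. 2026, Wang et al. 2026) also pay at least polynomially for many or weak edges. Some average effects can be estimated without the network (Yu et al. 2022), but such methods do not locate the interference. For estimating a single sparse vector, adaptivity is known to offer little in the worst case (Arias-Castro et al. 2013).

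Interference has a feature that a single regression lacks: the units that respond can also be treated. A chance imbalance of order $s^{-1/2}$ in the treatments of a group shifts the outcomes of all its members. If each member's next treatment follows its own outcome, the imbalance grows. The group thus comes to act as one randomized cluster before its members are known.

We prove three results.

1. Latent groups can be recovered exactly in $O\{(1+\sigma^2/\tau^2)\log N\}$ rounds (Theorem 1). Our design makes each group agree on an angle and repeatedly doubles it. The successive angles form a signature of the group.
2. For overlapping neighborhoods, polylogarithmically many rounds give a valid and local exposure mapping (Theorem 2).
3. The first bound is optimal for $\sigma\ge\tau$, and designs without feedback lose at least a factor of order $s$ (Theorem 3). For two equal groups the comparison is $\log N$ against $N\log N$.

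Several ingredients have a history. Amplification by iteration is the noisy power method (Hardt & Price 2014), and Becchetti et al. (2020) recover communities by averaging values passed along graph edges. Synchronization of chaotic systems goes back to Pecora & Carroll (1990). Angelini et al. (2000) and Arenas et al. (2006) used it, or ordinary synchronization, numerically to cluster known coupling matrices. Here the couplings are unknown and nonlinear, and they are accessible only through binary treatments and noisy outcomes. To our knowledge, the designs and their guarantees are new.

Section 2 gives the framework, Section 3 the procedures, and Section 4 the theorems. Section 5 discusses their scope. Lemmas and proofs occupy Sections 6 and 7.

## 2 Potential Outcome Framework and Dense Interference

### 2.1 Potential outcomes

In each of $n$ rounds the experimenter assigns $M\in\{-1,1\}^N$ and observes all outcomes.

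**Assumption 1** *(Independent Noise Assumption, INA)* The outcome of unit $i$ is $Y_i=f_i(M)+\varepsilon_i$. The errors are independent across units and rounds, and independent of the experimenter's random numbers. Those of each unit are identically distributed, with mean zero and variance at most $\sigma^2$.

The neighbor set $\mathcal N_i$ is the smallest set such that $f_i$ depends only on $M_i$ and $M_{\mathcal N_i}$. A design is *fixed* if its assignments, which may be random, do not use the outcomes.

Let $f_i^-$ be $f_i$ with $M_i=-1$, extended multilinearly to the solid cube. At a vertex, $\partial_jf_i^-$ is half the effect of treating unit $j$. Our conditions on effect sizes concern only $f_i^-$. Baselines, direct effects, and interactions between direct and interference effects are therefore unrestricted.

### 2.2 Latent groups

Fix $K\ge2$ and $0<\lambda\le1/15$.

**Assumption 2** *(Latent Group Assumption, LGA)* The units are partitioned into unknown groups of size at least $s$. For $i$ in group $G$,
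$$f_i^-(M)=g_i(M_{G\setminus\{i\}})+b_i(M_{-G}),$$
and the following conditions hold.

(i) $0\le\partial_jg_i\le K\tau/|G|$ and $|\partial_j\partial_kg_i|\le K\tau/|G|^2$.

(ii) For all $i,i'\in G$, $\ \sum_j\min(\inf\partial_jg_i,\ \inf\partial_jg_{i'})\ge\tau$.

(iii) The numbers $c_{ij}=\sup|\partial_jb_i|$ satisfy $c_{ij}\le K\tau/s$ and $\sum_jc_{ij}\le\eta\tau$.

(iv) The spillovers between groups are of one of two types.

- *Diffuse:* all groups have size at most $Ks$, and $\sum_{j\in H}c_{ij}\le\eta\tau s^{-\lambda}$ for every group $H$ and every $i\notin H$.
- *One-way:* the directed graph of influence between groups has no cycle.

Condition (ii) says that any two members have common sources of influence. Conditions (i) and (ii) allow each unit its own smooth increasing response to its own weighted average of treatments. They do not require the effect of $j$ on $i$ to equal that of $i$ on $j$.

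Partial interference is the case $b_i=0$. The diffuse type adds scattered weak ties or market-wide effects, so that every unit may affect every other. The one-way type adds transport from upstream regions.

### 2.3 Overlapping neighborhoods

**Assumption 3** *(Monotone Overlap Assumption, MOA)* Every $f_i^-$ is nondecreasing. Every pair $\{i,j\}$ with $j\in\mathcal N_i$ lies in a set $Q$ of at most $s$ mutual neighbors such that $|\bigcup_{k\in Q}\mathcal N_k|\le K|Q|$ and
$$\tau/|Q|\le\partial_lf_k^-\le K\tau/|Q|\qquad(k\in Q,\ l\in\mathcal N_k).$$

For example, let the units have unknown, evenly spread positions on a torus of fixed dimension $d$. Let each be affected by the order $s$ units within a given distance, with effects of order $\tau/s$. Then $Q$ can be the ball of half that radius around the midpoint of $i$ and $j$. No condition on second derivatives is needed.

## 3 Design and Detection Procedures

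### 3.1 Probes

Split the units into two halves by fair coins. In steps $t=1,2,\dots$, the halves take turns as *senders* and *receivers*. Receivers are held at $-1$.

A *probe* with sign vector $m$ assigns $m$ to the senders for $r$ rounds and then $-m$ for $r$ rounds. The *reading* of receiver $i$ is the difference between its two average outcomes, divided by $2\tau$. It equals
$$F_i(m)=\{f_i^-(m)-f_i^-(-m)\}/(2\tau)$$
plus a symmetric error of variance at most $\sigma^2/(2r\tau^2)$. The receivers' coordinates are suppressed in this notation.

### 3.2 Detection of groups

Write $\mathrm i=\sqrt{-1}$ and $\chi(y)=y/\max(|y|,1/10)$ for complex $y$. Let $p_t=2$ if $q$ divides $t$, and $p_t=1$ otherwise.

**Algorithm 1** (Phase doubling). The inputs are $q,\rho,\gamma,\delta,r,T$.

1. Give each sender of step 1 the state $z_j=1$.
2. In step $t=1,\dots,qT$, each sender draws two independent signs with means $\delta\operatorname{Re}z_j$ and $\delta\operatorname{Im}z_j$. Run the two corresponding probes. Each receiver sets
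$$y_{t,i}=\delta^{-1}(\text{first reading}+\mathrm i\cdot\text{second reading}),\qquad z_i=\chi(y_{t,i})^{p_t}.$$
3. For $l=0,\dots,T-1$, record $v_{l,i}=\chi(y_{t,i})$, where $t\in\{lq+1,lq+2\}$ is the step in which $i$ receives.
4. Declare $i$ and $j$ to be in the same group if $|v_{l,i}-v_{l,j}|>\rho/2$ for at most $\gamma T/2$ values of $l$.

The steps with $p_t=1$ pull the angles within a group together. The doubling steps push different groups apart. Since the state lives on a circle, amplification never saturates and never has to be restarted.

### 3.3 Detection of overlapping neighborhoods

Let $[x]$ denote $x$ truncated to $[-1,1]$, and put $\psi(y)=\tfrac12[48y]+\tfrac12[y/(K^2+1)]$.

**Algorithm 2** (Sign feedback). Take $T=\lceil\log_2s\rceil+3$ and $r=1+\lceil(384\sigma/\tau)^2\rceil$.

1. Draw new halves and independent uniform signs $m_{0,i}$.
2. In step $t=1,\dots,T$, probe with the senders' current signs. A receiver with reading $y_{t,i}$ draws a new sign $m_{t,i}$ with mean $\psi(y_{t,i})$. Senders keep their signs.
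3. Compute $X_{ij}=\sum_{t=1}^Tm_{t,i}m_{t,j}$.
4. Repeat items 1–3 independently $\lceil C_*T^2\log N\rceil$ times. Let $\hat{\mathcal N}_i$ consist of the $j\ne i$ for which the average of $X_{ij}$ exceeds $c_*/2$.

The constants $c_*$ and $C_*$ depend only on $K$.

## 4 Theoretical Analysis

### 4.1 Detection accuracy

**Theorem 1.** *There are positive constants $\eta,C_0,C_1$, depending only on $K$ and $\lambda$, with the following property. Suppose that INA and LGA hold with $s\ge C_0\log^3N$. With tuning that depends only on $K,\lambda,\tau,\sigma,N$, Algorithm 1 uses*
$$n\le C_1(1+\sigma^2/\tau^2)\log N$$
*rounds and recovers every group exactly with probability at least $1-1/N$.*

Neither the number nor the sizes of the groups need be known. For fixed $\sigma/\tau$, each edge effect in this theorem is far below the noise level $\sigma/\sqrt n$.

**Theorem 2.** *Suppose that INA and MOA hold with $s\ge2$. Algorithm 2 uses*
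$$n\le C(K)(1+\sigma^2/\tau^2)(\log s)^3\log N$$
*rounds. With probability at least $1-1/N$, for every $i$,*
$$\mathcal N_i\subseteq\hat{\mathcal N}_i\subseteq\{j:\operatorname{dist}(i,j)\le2\lceil\log_2s\rceil+6\},$$
*where the distance is measured in the true interference graph.*

The first inclusion justifies using any known-network method in a subsequent experiment. In the torus example, the second gives $|\hat{\mathcal N}_i|=O(s\log^ds)$.

Consider, for instance, the average effect of treating everyone, with outcomes of bounded second moment. Kandiros et al. (2026, Corollary 1.2) bound its minimax mean squared error by a constant times $(\Lambda+1)/N$, where $\Lambda$ is the largest eigenvalue of the two-hop graph. In the torus example, this bound is $O(s/N)$ for the true graph and $O(s\log^ds/N)$ for the detected one.

### 4.2 Lower bounds

**Theorem 3.** *Let $s\ge4$ divide $N$, with $N\ge\max(2s,32)$. Suppose that the errors are independent $\mathcal N(0,\sigma^2)$, all groups have size $s$, and*
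$$f_i(M)=\frac{2\tau}{s}\sum_{j\in G\setminus\{i\}}M_j\qquad(i\in G).$$
*A procedure that recovers each such partition with probability at least $1/2$ must have*
$$n\ge\frac{\sigma^2}{64\tau^2}\log\frac N2 .$$
*If its design is fixed, it must have*
$$n\ge\frac{s\,\sigma^2}{128\tau^2}\log\frac N2 .$$

These models satisfy both LGA and MOA, and in them the conclusion of Theorem 2 is exact recovery. Hence Theorem 1 is optimal up to a constant when $\sigma\ge\tau$, and neither upper bound is possible without feedback.

## 5 Discussion

Some structure is necessary for exact detection. Moving one edge of size $\tau/s$ changes the law of any experiment with Gaussian errors by a Kullback–Leibler divergence of at most $2n\tau^2/(s\sigma)^2$. Our designs succeed because edges come in bundles whose joint effect can be amplified.

Theorem 1 recovers the groups but not the individual weak ties between them. It also leaves open concentrated two-way spillovers between groups. Theorem 2 returns supersets, and we do not know whether its logarithmic radius is necessary. The constants in both theorems are large and have not been optimized.

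## 6 Key Lemmas

This section and Sections 7.1–7.4 concern Algorithm 1. Rescale so that $\tau=1$, and put
$$\kappa=1/(4K),\qquad q=\lceil12K\rceil,\qquad\beta=\lambda/(10q).$$
Choose $\rho$, then $\gamma$, then $\delta\le\rho$ sufficiently small. Set $\eta=\delta^2$, $r=1+\lceil\sigma^2/\delta^5\rceil$ and $T=\lceil C_2\log N\rceil$ with $C_2$ large. Choose $C_0$ last. Constants in $O(\cdot)$ depend only on $K$, and vector errors are in the maximum norm. The standard probability inequalities used below are in Boucheron et al. (2013).

By Hoeffding's inequality, with probability at least $1-N^{-10}$, every sum in LGA(ii) remains at least $1/4$ when restricted to either half. Fix such a split.

For a receiver $i$ and a sender $j$ in the same group, let $w_{ij}$ be $\partial_jg_i$ evaluated with the senders at $0$ and the receivers at $-1$. Put
$$\alpha_i=\sum_jw_{ij}\in[1/4,K],\qquad W_{ij}=w_{ij}/\alpha_i .$$
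Within a group, $W$ is stochastic and any two rows share mass at least $\kappa$. Thus, for a real vector $x$ on that group's senders,
$$\min x\le(Wx)_i\le\max x,\qquad \max Wx-\min Wx\le(1-\kappa)(\max x-\min x).\tag{1}$$

If $m,\tilde m$ are the two sign vectors of a step, define the *field*
$$h_i=\{F_i(m)+\mathrm iF_i(\tilde m)\}/(\delta\alpha_i).$$
Then $y_{t,i}=\alpha_ih_{t,i}+e_{t,i}$. The errors $e_{t,i}$ are independent, and Chebyshev's inequality gives $\mathbb P(|e_{t,i}|>\delta)\le\delta$.

We generate a sign with mean $x$ as $\operatorname{sign}(x+U)$, with $U$ uniform on $[-1,1]$. Coupled copies of an experiment share all uniforms and errors.

**Lemma 1.** *Let the sender states $(z_j,z_j')$ of two coupled copies lie in the unit disc and be independent over $j$. Write $\zeta_j,\zeta_j'$ for their means and $\Delta_j=\mathbb E|z_j'-z_j|$. With probability at least $1-N^{-10}$, for every group $G$ and receiver $i\in G$,*
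$$h_i=(W\zeta)_i+O(\delta),\tag{2}$$
*likewise for $h'$, and*
$$h_i'-h_i=\{W(\zeta'-\zeta)\}_i+O\Big(\delta\max_{j\in G}\Delta_j+\sum_{j\notin G}c_{ij}\Delta_j+\delta s^{-2/3}\Big).\tag{3}$$
*If the copies agree on all outside senders that influence $G$, then $s$ may be replaced by $|G|$ in (3).*

Let $\mathcal F_t$ be generated by the assignments in steps $1,\dots,t$. It determines $h_t$ and is independent of $e_t$. The next sender states are therefore independent given $\mathcal F_t$, and Lemma 1 applies conditionally. Let $\mathcal S_t\in\mathcal F_t$ be the event that (2) holds in steps $1,\dots,t$, with $\zeta$ the conditional mean.

Define the *phase* $\omega_t^G$ as a point of the unit circle that minimizes $\max_i|h_{t,i}-\omega|$ over the receivers in $G$, chosen by a fixed measurable rule. Let $a_t^G$ be the minimum.

**Lemma 2.** *On $\mathcal S_t$, every group satisfies $a_t^G=O(\delta)$ and, for $t\ge2$, $\ \omega_t^G=(\omega_{t-1}^G)^{p_{t-1}}+O(\delta)$.*

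**Lemma 3.** *Any two groups can be named $G$ and $H$ so that the following holds, with $S=|G|$ and $L=\lceil\log_2S\rceil$. For every $l_0\ge0$ and all fixed points $\theta_l$ of the unit circle, on $\mathcal S_{l_0q+1}$,*
$$\mathbb P\Big(\big|\omega^G_{lq+1}/\omega^H_{lq+1}-\theta_l\big|\le\rho\ \text{ for all } l_0<l\le l_0+L\ \Big|\ \mathcal F_{l_0q+1}\Big)\le S^{-1/25}.$$

## 7 Theoretical Proofs

### 7.1 Proof of Lemma 1

We treat the first probe. The second is identical, with imaginary parts in place of real parts. The sign pairs $(m_j,m_j')$ are independent, $\mathbb Em_j=\delta\operatorname{Re}\zeta_j$, and $\mathbb E|m_j'-m_j|\le\delta\Delta_j$.

Multilinearity and LGA(i) give
$$\mathbb Eg_i(\pm m)=g_i(\pm\delta\operatorname{Re}\zeta)=g_i(0)\pm\delta\sum_jw_{ij}\operatorname{Re}\zeta_j+O(\delta^2).$$
By the bounded differences inequality, each of $g_i(\pm m)$ is within $\delta^2$ of its mean, except with probability $2\exp\{-\delta^4s/(2K^2)\}$. Also $|b_i(m)-b_i(-m)|\le2\delta^2$. Dividing by $2\delta\alpha_i$ proves (2).

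Next write
$$g_i(m')-g_i(m)=\sum_j\bar w_{ij}(m_j'-m_j),\qquad \bar w_{ij}=\int_0^1\partial_jg_i\{m+x(m'-m)\}\,dx .$$
Multilinearity and LGA(i) give $|\mathbb E\bar w_{ij}-w_{ij}|\le K\delta/|G|$. Changing one sign pair changes $\bar w_{ij}$ by at most $2K/|G|^2$. Hence $|\bar w_{ij}-w_{ij}|\le2K\delta/|G|$, except with probability $2e^{-\delta^2s/2}$. When this holds for all $j$,
$$\Big|f_i^-(m')-f_i^-(m)-\sum_jw_{ij}(m_j'-m_j)\Big|\le2\delta\sum_{j\in G}\frac K{|G|}|m_j'-m_j|+\sum_{j\notin G}c_{ij}|m_j'-m_j|.\tag{4}$$

For independent $\xi_j$ with $|\xi_j|\le b$ and $\sum_j\mathbb E|\xi_j|\le\mu$, Bernstein's inequality implies
$$\mathbb P\Big(\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>\delta\mu+x\Big)\le2e^{-\delta x/(4b)}.$$
Apply this to the three sums in (4), with $b=2K/s$ and $x=\delta^2s^{-2/3}$. For the first two take $\mu=K\delta\max_{j\in G}\Delta_j$, and for the third take $\mu=\delta\sum_jc_{ij}\Delta_j$. Repeating the argument for $(-m,-m')$ and dividing by $2\delta\alpha_i$ gives (3). If the third sum vanishes, we may use $|G|$ in place of $s$ in $b$ and $x$.

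There are $O(N^2)$ exceptional events. Each has probability at most $2\exp(-cs^{1/3})$, with $c=c(K,\delta)>0$. The lemma follows from $s\ge C_0\log^3N$. ■

### 7.2 Proof of Lemma 2

For $p\in\{1,2\}$, let $\Psi_j(h)=\mathbb E\chi(\alpha_jh+e_j)^p$. Suppose that $|\omega|=1$ and that $h,h'$ lie within $a\le1/4$ of $\omega$. Then
$$\Psi_j(h)=\omega^p\{1+\mathrm ip\operatorname{Im}(h/\omega)\}+O(a^2+\delta),\tag{5}$$
$$\Psi_j(h')-\Psi_j(h)=\mathrm ip\,\omega^p\operatorname{Im}\{(h'-h)/\omega\}+O\{(a+\delta)|h'-h|\}.\tag{6}$$
Indeed, when $|e_j|\le\delta$, we are evaluating $w\mapsto(w/|w|)^p$ within $a+4\delta$ of $\omega$. Its derivative at $\omega$ is $v\mapsto\mathrm ip\omega^p\operatorname{Im}(v/\omega)$, and its second derivative is bounded in that region. The complementary event has probability at most $\delta$, and $\chi^p$ is bounded and $20$-Lipschitz.

Drop the superscript $G$. By (2) and (5),
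$$h_{t+1}=\omega_t^{p_t}\{1+\mathrm ip_tW\operatorname{Im}(h_t/\omega_t)\}+O(a_t^2+\delta).\tag{7}$$
By (1), the entries of $W\operatorname{Im}(h_t/\omega_t)$ lie within $(1-\kappa)a_t$ of some $\mu\in[-a_t,a_t]$. Comparing $h_{t+1}$ with $\omega_t^{p_t}e^{\mathrm ip_t\mu}$ gives
$$a_{t+1}\le p_t(1-\kappa)a_t+O(a_t^2+\delta)\le p_t(1-\kappa/2)a_t+O(\delta),$$
as long as $a_t$ is below a constant depending on $K$.

Any $q$ consecutive factors $p_t(1-\kappa/2)$ have product at most $1/2$, and fewer than $q$ have product at most $2$. Since $a_1=O(\delta)$, induction gives $a_t=O(\delta)$ for small $\delta$. The statement about phases then follows from (7). ■

### 7.3 Proof of Lemma 3

We construct many copies of the experiment with nearly the same law, and show that at most one of them can follow the prescribed sequence.

In the diffuse case, name the groups arbitrarily and call every group other than $G$ *external*. In the one-way case, name them so that $H$ is not a descendant of $G$, and call external the groups other than $G$ and its descendants. In both cases $H$ is external. Moreover, $G$ and the external groups are influenced only by one another.

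**The copies.** Put $t_0=l_0q+1$ and condition on $\mathcal F_{t_0}$. Let $E$ be the event in the lemma and $J=\lfloor S^{1/20}\rfloor$. In copy $k\le J$, multiply the states formed in $G$ at step $t_0$ by $e^{\mathrm iu_k}$, where $u_k=kS^{-3/5}$, and then continue the algorithm.

This changes the means of at most $2S$ conditionally independent signs, each by at most $S^{-11/20}$. All these means lie in $[-1/2,1/2]$. The Kullback–Leibler divergence from the original experiment is therefore $O(S^{-1/10})$. By Pinsker's inequality, the event $E_k$ corresponding to $E$ in copy $k$ satisfies
$$\mathbb P(E_k)\ge\mathbb P(E)-O(S^{-1/20}).\tag{8}$$

Apply Lemma 1 to every pair of copies in each of the next $Lq$ steps, conditionally on the earlier assignments of all copies. Its conclusions hold throughout, except with probability $J^2LqN^{-10}\le1/J$. We work on this event. Since $u_k\le\delta$, the proof of Lemma 2 applies to each copy.

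**Growth of a difference.** Take two copies with angles $u<u'$,  and let $\omega$ be the phase of $G$ in the first. For receivers in $G$, define
$$d_i=(h_i'-h_i)/\omega,\qquad D=\max_i|d_i|,\qquad\underline d=\min_i\operatorname{Im}d_i .$$
Let $D_{\rm ext}$ be the largest $|h_i'-h_i|$ in the external groups, and let $R=D_{\rm ext}/\underline d$.

In the one-way case, the external groups evolve identically in all copies, so $D_{\rm ext}=0$. In the diffuse case, $s\le S\le Ks$. In both cases we may therefore use $S$ in place of $s$ below.

At step $t_0+1$, equations (3) and (5) give $d_i=\mathrm i(u'-u)\{1+O(\delta)\}$. Together with LGA(iv) and $S^{-2/3}\le S^{-\lambda}S^{-3/5}$, they also give $R\le S^{-\lambda}$.

We claim that, within the block and until $D$ exceeds $30\rho$,
$$D\le2\underline d,\qquad R\le1/30,\qquad\underline d\ge S^{-3/5}/4.\tag{9}$$
Assume (9) and $D\le30\rho$ at one step. Write $p$ for its exponent and use the superscript $+$ for the next step. Since $\chi^p$ is Lipschitz, $\Delta_j=O(|h_j'-h_j|)$. Equations (3) and (6), with Lemma 2, give
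$$d^+=\mathrm ipW\operatorname{Im}d+O(\rho D+\eta D_{\rm ext}+\delta S^{-2/3}),$$
$$D_{\rm ext}^+\le pD_{\rm ext}+O(\rho D_{\rm ext}+\eta S^{-\lambda}D+\delta S^{-2/3}).$$
For $\rho$ sufficiently small relative to $\beta$, (9) turns these into
$$\|d^+-\mathrm ipW\operatorname{Im}d\|_\infty\le\beta\underline d,\qquad D_{\rm ext}^+\le(p+\beta)D_{\rm ext}+\beta S^{-\lambda}\underline d .$$

Let $x=\min W\operatorname{Im}d$. By (1) and (9), $x\ge\underline d$ and $\max W\operatorname{Im}d\le(2-\kappa)x$. Therefore
$$\underline d^+\ge(p-\beta)x\ge(p-\beta)\underline d,\qquad D^+\le\{p(2-\kappa)+\beta\}x\le2\underline d^+,$$
where the last inequality uses $3\beta\le\kappa$. We also obtain
$$D^+\le(p+\beta)D,\qquad R^+\le(1+3\beta)R+S^{-\lambda}.$$

Since $L\le2\log S$, the recursion for $R$ gives
$$R\le Lq\,e^{3\beta Lq}S^{-\lambda}\le2q(\log S)S^{-2\lambda/5}\le1/30 .$$
The quantity $\underline d$ increases over any $q$ steps, and over fewer steps it is multiplied by at least $(1-\beta)^q\ge0.99$. This closes the induction for (9).

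**Separation.** Call the steps $lq+1$, for $l_0<l\le l_0+L$, checkpoints. Over at most $q$ steps, $D$ grows by a factor of at most $2(1+\beta)^q\le3$. It starts below $10\rho$.

If $D\le10\rho$ at every checkpoint, the induction covers the whole block, which contains $L$ doublings. At its end,
$$\underline d\ge\tfrac12S^{-3/5}\,2^L(1-\beta)^{Lq}\ge\tfrac12S^{2/5-\lambda},$$
a contradiction.

At the first checkpoint with $D>10\rho$, we thus have $D\le30\rho$ and $D_{\rm ext}\le\rho$. By Lemma 2, the ratios $\omega^G/\omega^H$ in the two copies differ there by at least $9\rho-O(\delta)>2\rho$. They cannot both be within $\rho$ of $\theta_l$.

Outside an event of probability $1/J$, at most one $E_k$ therefore occurs. Hence $\sum_k\mathbb P(E_k)\le2$, and (8) gives
$$\mathbb P(E)\le2/J+O(S^{-1/20})\le S^{-1/25}.\qquad■$$

### 7.4 Proof of Theorem 1

Let $\mathcal S=\mathcal S_{qT}$, which fails with probability at most $qTN^{-10}$. Fix two groups and a sequence $\theta_0,\dots,\theta_{T-1}$ on the unit circle. Applying Lemma 3 to successive blocks, with $T\ge2L$, gives
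$$\mathbb P\Big(\mathcal S,\ \max_{l<T}\big|\omega^G_{lq+1}/\omega^H_{lq+1}-\theta_l\big|\le\rho\Big)\le S^{-\lfloor(T-1)/L\rfloor/25}\le e^{-T/100}.$$

Suppose that $|\omega^G_{lq+1}-\omega^H_{lq+1}|>\rho$ for at most $\gamma T$ values of $l$. Then the ratio stays within $\rho$ of a sequence that equals $1$ except in at most $\gamma T$ places, where it takes values in a fixed $\rho$-net of the circle. For small $\gamma$, the number of these sequences is at most
$$\{7e/(\gamma\rho)\}^{\gamma T}\le e^{T/200}.$$
Thus, on $\mathcal S$ and outside an event of probability $N^2e^{-T/200}$, every two groups have phases more than $\rho$ apart for more than $\gamma T$ values of $l$.

By Lemma 2, a record $v_{l,i}$ with $i\in G$ is within $O(\delta)\le\rho/4$ of $\omega^G_{lq+1}$ whenever the corresponding error has modulus at most $\delta$. Take $\delta\le\gamma/8$. By Hoeffding's inequality, every unit has at most $\gamma T/4$ other records, except with probability $Ne^{-\gamma^2T/32}$.

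On these events, the records of two members of one group differ by more than $\rho/2$ at most $\gamma T/2$ times. Those of members of different groups do so more than $\gamma T/2$ times. The partition is therefore recovered exactly. The total failure probability is at most $1/N$ for large $C_2$ and $C_0$, and the number of rounds is $4rqT$. ■

### 7.5 Proof of Theorem 2

Rescale so that $\tau=1$. Positive constants $c,C$ depend only on $K$. Consider one run and condition on its halves.

The chain $m_t$ is symmetric under a global sign change. Each $m_{t,i}$ is a nondecreasing function of the independent initial signs, reading errors and uniforms. In particular, the transition operator preserves nondecreasing functions. We use Harris's inequality: two bounded nondecreasing functions of independent real variables have nonnegative covariance.

Every term of $\mathbb EX_{ij}$ is consequently nonnegative. If $\operatorname{dist}(i,j)>2T$, the two trajectories depend on disjoint variables, so $\mathbb EX_{ij}=0$. We will show that, after averaging over the halves,
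$$\mathbb EX_{ij}\ge c_*\qquad(j\in\mathcal N_i).\tag{10}$$
Since $|X_{ij}|\le T$, Hoeffding's inequality and a union bound then prove the theorem.

Let $Q$ contain $i,j$ as in MOA, and put $S=|Q|$. For a receiver $k\in Q$ we have $|F_k|\le K^2$, and its reading error satisfies $\mathbb P(|e_k|>1/192)\le1/8$. Thus $y\mapsto\mathbb E\psi(y+e_k)$ has slope at least $c_1=1/\{4(K^2+1)\}$ on $[-K^2,K^2]$. It follows that
$$\mathbb E(m_{t+1,k}\mid m_t)-\frac{c_1}S\sum_{\text{senders }l\in\mathcal N_k}m_{t,l}\quad\text{is nondecreasing in }m_t.\tag{11}$$

With probability $1/4$, $j$ sends and $i$ receives in step 1. So (11) gives $\mathbb EX_{ij}\ge c_1/(4S)$, which settles bounded $S$. Assume from now on that $S$ is large. Fix halves that each contain at least $S/3$ members of $Q$, an event of probability at least $1/2$.

Let $A_t$ be the receivers in $Q$ at step $t+1$. Let $U_t$ be the senders of that step that neighbor at least $\nu S$ members of $A_t$, where $\nu=1/(5000K^2)$. This set includes all senders in $Q$. Put
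$$Z_t=S^{-1}\sum_{l\in U_t}m_{t,l},\qquad V_t=\mathbb EZ_t^2 .$$

**Fluctuations create covariance.** Summing (11) shows that
$$\mathbb E\Big(S^{-1}\sum_{k\in A_t}m_{t+1,k}\ \Big|\ m_t\Big)-c_1\nu Z_t$$
is nondecreasing. Apply (11) in the next two steps, during which every member of $Q$ receives once. We find that $\mathbb E(m_{t+3,k}\mid m_t)-c_1^3\nu Z_t/3$ is nondecreasing for every $k\in Q$. Harris's inequality, first conditionally on $m_t$ and then unconditionally, yields
$$\mathbb E(m_{t+3,i}m_{t+3,j})\ge cV_t.\tag{12}$$

**Saturation requires fluctuations.** Call step $t+1$ *saturated* if more than half of $A_t$ have readings of modulus above $1/96$. Except with probability $e^{-cS}$, at most a quarter of $A_t$ have errors of modulus above $1/192$. Saturation then forces the average of $|F_k|$ over $A_t$ to exceed $1/768$.

Let $\tilde F_k$ be $F_k$ with the senders outside $U_t$ set to zero. At most $KS$ such senders matter, and each neighbors fewer than $\nu S$ members of $A_t$. Hence the average of $|F_k-\tilde F_k|$ is at most $3K^2\nu<1/1536$.

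The variable $\tilde F_k$ has mean zero, and both $\tilde F_k$ and $KZ_t-\tilde F_k$ are nondecreasing. Harris's inequality gives $\mathbb E\tilde F_k^2\le K^2V_t$. By Markov's inequality,
$$\mathbb P(\text{step }t+1\text{ is saturated})\le CV_t+e^{-cS}.\tag{13}$$

**Without saturation, differences grow.** Couple the chain to a copy $m_t'\ge m_t$ in which the initial senders in $Q$ have mean $1/(10\sqrt S)$. By Pinsker's inequality, the two laws are within total variation distance $1/10$.

Let $B_t$ count the senders of step $t+1$ in $Q$ on which the copies differ. Chernoff's bound gives $B_0\ge\sqrt S/120$, except with probability $e^{-c\sqrt S}$.

Every reading in $A_t$ is larger in the second copy by at least $2B_t/S$. Suppose that the step is not saturated in the first copy. Given the past and the readings, at least $S/6$ receivers then draw different signs, independently, each with probability at least $\tfrac14\min(96B_t/S,1/2)$. The conditional mean of $B_{t+1}$ is thus at least $\min(4B_t,S/48)$. While $B_t\ge\sqrt S/120$, Chernoff's bound gives
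$$B_{t+1}\ge\min(2B_t,S/96),$$
except with probability $e^{-c\sqrt S}$.

Put $t_1=\lceil\log_2S\rceil$. If no step up to $t_1$ is saturated and none of these exceptions occurs, then $Z'_{t_1}-Z_{t_1}\ge1/48$. One of the two variables then has modulus at least $1/96$. Using (13), Chebyshev's inequality and the total variation bound,
$$1\le C\sum_{t<t_1}V_t+C(t_1+1)e^{-c\sqrt S}+2\cdot96^2V_{t_1}+\tfrac1{10}.$$
For large $S$, this gives $\sum_{t\le t_1}V_t\ge c$. Since $t_1+3\le T$, summing (12) proves (10). ■

### 7.6 Proof of Theorem 3

Draw a uniform partition $\Pi$ into groups of size $s$. Draw $J$ uniformly from the $N-s\ge N/2$ units outside the group of unit 1. Let the true partition $\Pi^J$ be obtained by exchanging units $1$ and $J$. Given $\Pi$, recovering $\Pi^J$ determines $J$.

Let $P_\Pi$ denote the law of the assignments and outcomes under $\Pi$. Fano's inequality shows that success with probability at least $1/2$ requires
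$$\mathbb E\,\mathrm{KL}(P_{\Pi^J}\|P_\Pi)\ge\tfrac12\log(N/2)-\log2\ge\tfrac14\log(N/2).\tag{14}$$

Let $A$ and $A'$ be the other members of the groups of $1$ and $J$ in $\Pi$. For an assignment $M$, put $B=\sum_{j\in A'}M_j-\sum_{j\in A}M_j$. The exchange shifts the means of units $1$ and $J$ by $\pm2\tau B/s$. It shifts each mean in $A\cup A'$ by at most $4\tau/s$, and leaves the others unchanged. The conditional divergence of one round is therefore at most
$$\frac{4\tau^2}{s^2\sigma^2}(B^2+4s).$$

For any design, $B^2\le4(s-1)^2$. The chain rule then bounds the left side of (14) by $16n\tau^2/\sigma^2$.

For a fixed design, $M$ is independent of $(\Pi,J)$. Pair the members of $A$ and $A'$ at random. Exchanging the two members of any pair preserves the joint law, so the $s-1$ paired differences are uncorrelated and have mean zero. Hence $\mathbb EB^2\le4(s-1)$, and the left side of (14) is at most $32n\tau^2/(s\sigma^2)$. Both assertions follow. ■
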